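\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmargin=2.6cm,vmargin=2.6cm]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lo}{\underline{s}}
\newcommand{\hi}{\overline{s}}
\newcommand{\mm}{\mu_{\min}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{The Cost of Learning a Myopic Seller\\ in Robust Price Discrimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arieli, Babichenko, Madmon and Tennenholtz show that a designer who does not know the seller's valuation can segment a market with regret at most $U^*(0)/e$, where $U^*(0)$ is the optimal buyer surplus at valuation zero. We determine the total regret over $T$ rounds when the seller is myopic, his valuation is fixed, and the designer observes his prices. For every prior on $n\ge2$ positive buyer valuations, the minimax regret is $\kappa^*\log_2(\log T/\log\log\log T)+O(1)$, where $\kappa^*>0$ is explicit and the bounded term depends on the prior. The regret stays bounded if the seller's valuation is at least the lowest buyer valuation. Policies built from the equal revenue version of their segmentation can be worse than optimal by a factor of order $n$. If the prior has a piecewise continuous density on a bounded interval, the minimax regret of any number of rounds equals that of a single round.
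\end{abstract}

\section{Introduction}

\citet{bbm} study a buyer, a seller who posts a price, and a \emph{designer} who knows the buyer's valuation and decides what the seller learns about it. If the designer also knows the seller's valuation $s$, she can segment the market so that trade is efficient and the seller earns only his no-information profit. We write $U^*(s)$ for the resulting buyer surplus.

\citet{abmt} drop the assumption that the designer knows $s$. She draws a random guess of $s$ and uses a segmentation that is optimal for the guess. They call this a \emph{BBM segmentation}, and prove that it can keep the buyer surplus within $U^*(0)/e$ of $U^*(s)$ for every $s$. With two buyer types, no segmentation has a better guarantee.

In their discussion, they note that the posted price can tell the designer on which side of her guess $s$ lies. If she meets the same myopic seller repeatedly, she can therefore close in on $s$ while keeping the regret of each round bounded. They give no bound on the total regret. We ask how far their guarantee can be improved in this repeated interaction, and whether BBM segmentations remain the right tool.

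Our main result (Theorem \ref{thm:main}) determines the minimax total regret up to an additive constant, for every prior on finitely many valuations $0<b_1<\dots<b_n$ with $n\ge2$. Over $T$ rounds, with logarithms to base 2, it equals
\[
\kappa^*\log\frac{\log T}{\log\log\log T}+O(1),
\qquad\text{where}\qquad
\kappa^*=\min_i\frac{(b_{i+1}-b_i)(b_i-s^*)}{b_{i+1}-s^*}.
\]
Here $s^*\ge0$ is the valuation above which an uninformed seller stops serving the lowest type. The minimum is over those $i<n$ for which $b_i$ is at most the monopolistic price just above $s^*$. The $O(1)$ term depends on the prior. The one-round scale $U^*(0)$ does not govern the long run: the ratio $\kappa^*/U^*(0)$ can be arbitrarily small or arbitrarily large (Example \ref{ex:kappa}).

We also find which sellers are costly to learn. A single policy has regret at most $\kappa(s)\log\log T+O(1)$ at every $s$, for an explicit function $\kappa$ (Theorem \ref{thm:upper}). No policy improves this coefficient on average over any interval (Theorem \ref{thm:lower}). The function $\kappa$ vanishes for $s\ge b_1$, so one buyer type with no gains from trade is enough to make the total regret bounded.

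BBM segmentations, in their equal revenue implementation, cannot in general achieve this. Their worst-case coefficient is at least $U^*(0)$ (Theorem \ref{thm:bbm}). For the uniform prior on $\{1/n,\dots,1\}$ this is about $1/4$, while the optimal coefficient is $1/(2n)$.

Finally, the growth of the regret is an effect of discreteness. If the prior has a piecewise continuous density on a bounded interval, the minimax regret of $T$ rounds equals that of one round (Theorem \ref{thm:cont}). In these markets $U^*(0)/e$ bounds the minimax regret of the entire interaction.

\paragraph{Techniques}
The regret of a segmentation is an average of nonnegative losses, one for each segment. A segment whose price rises at some threshold tests whether $s$ exceeds that threshold, and the test destroys gains from trade when the price does rise. We identify the cheapest test that fits inside an almost optimal segmentation. Below $b_1$, it is a segment in which a rise in price excludes a single type. Above $b_1$, it consists almost entirely of buyers who would not trade anyway. Below $b_1$ we arrange the tests in one-sided sweeps, following \citet{kl}.

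For the lower bound we draw $s$ uniformly from a short interval, as they do. We then show that the expected regret of each round pays for the expected increase of a doubly logarithmic potential, with no error term. This is what gives additive precision.

\paragraph{Paper structure}
Section \ref{sec:prelim} recalls the one-round model. Section \ref{sec:repeated} states the main result and constructs the policy. Section \ref{sec:tight} proves the matching lower bound and the bound for BBM segmentations. Section \ref{sec:ext} treats continuous priors and market shocks, and Section \ref{sec:disc} concludes. The lemmas are proved in the appendix.

\subsection{Related Work}

\paragraph{Price discrimination with an unknown seller}
We take the model and the question from \citet{abmt}, together with their observation that overestimating $s$ is safe. \citet{deng} characterize the one-round outcomes when $s$ has a known distribution. The test segment of Lemma \ref{lem:cheap} has the form of their piecewise equal-surplus markets, with two costs. \citet{bhw} find the buyer-optimal segmentation for a seller who offers many qualities at known costs. In \citet{cummings}, the learning concerns the buyer's distribution. In none of these three papers does the designer learn the seller's valuation.

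\paragraph{Learning a threshold in pricing and persuasion}
The order $\log\log T$ is familiar. \citet{kl} proved it for posting prices to a buyer with a fixed unknown valuation. It also appears in persuasion when the sender does not know the receiver's preferences \citep{ftx}, the prior in a problem with two actions \citep{lilin}, or the receiver's bias \citep{pan}. These results are tight up to multiplicative factors, and their lower bounds are proved on chosen hard instances. To our knowledge, they give neither the leading constant nor a description of when the regret is bounded. For market segmentation we obtain both, for every finite prior, along with the second-order term. Pricing against a changing valuation is studied by \citet{moving} and \citet{fengrez}.

\section{Preliminaries: A Single Round}\label{sec:prelim}

Let $B=\{b_1,\dots,b_n\}$ with $n\ge2$ and $0<b_1<\dots<b_n$, and let the prior $\mu\in\Delta(B)$ have full support. We choose units so that $b_n=1$, and take $s\in[0,1]$. Put $\mm=\min_i\mu_i$ and $g=\min_i(b_{i+1}-b_i)$. Throughout, $\log$ has base 2 and $\log^+=\max\{\log,0\}$.

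A \emph{segment} is a distribution $p\in\Delta(B)$. Define
\[
P_i(p)=\sum_{j\ge i}p_j,\qquad \Pi_i(p;s)=(b_i-s)P_i(p),\qquad \Pi(p;s)=\max_i\Pi_i(p;s).
\]
The seller posts the lowest price $\pi(p;s)\in B$ that attains this maximum. The buyer surplus, the available gains from trade and the deadweight loss are
\[
U(p;s)=\sum_jp_j\big(b_j-\pi(p;s)\big)^+,\quad
W(p;s)=\sum_jp_j(b_j-s)^+,\quad
D(p;s)=\sum_{j:\,b_j<\pi(p;s)}p_j(b_j-s)^+ .
\]
The seller never sells below $s$, so $U=W-D-\Pi$. The \emph{monopolistic price} is $b_{m(s)}=\pi(\mu;s)$.

A \emph{segmentation} of $\nu\in\Delta(B)$ is a distribution $\sigma$ over segments with mean $\nu$. By default $\nu=\mu$. Write $U(\sigma,s)=\E_{p\sim\sigma}U(p;s)$. \citet{bbm} prove that the maximum of $U(\sigma,s)$ over segmentations of $\nu$ is attained and equals
\begin{equation}\label{eq:bbm}
U^*_\nu(s)=W(\nu;s)-\Pi(\nu;s).
\end{equation}
We call a maximizer \emph{optimal for $s$}, and write $U^*=U^*_\mu$. The \emph{regret} of $\sigma$ at $s$ is $r(\sigma,s)=U^*(s)-U(\sigma,s)\in[0,1]$.

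For $i<j$, the difference $\Pi_j-\Pi_i$ is affine in $s$ with slope $P_i-P_j\ge0$. Hence $\pi(p;\cdot)$ is nondecreasing and left-continuous, and $U(p;\cdot)$ and $U^*$ are nonincreasing. Both $W$ and $\Pi$ are nonincreasing and 1-Lipschitz in $s$, so $U^*$ is 1-Lipschitz. In particular, a segmentation that is optimal for $\hi\ge s$ has regret at most $\hi-s$ at $s$. Also, $U^*=0$ on $[b_{n-1},1]$.

Define the \emph{loss} of a segment by
\begin{equation}\label{eq:loss}
\ell(p;s)=W(p;s)-\Pi_{m(s)}(p;s)-U(p;s)=D(p;s)+\big[\Pi(p;s)-\Pi_{m(s)}(p;s)\big].
\end{equation}
Both terms on the right are nonnegative. Since $W$ and $\Pi_{m(s)}$ are linear in $p$, Equation \eqref{eq:bbm} gives
\begin{equation}\label{eq:avg}
r(\sigma,s)=\E_{p\sim\sigma}\,\ell(p;s).
\end{equation}

\section{Repeated Robust Price Discrimination}\label{sec:repeated}

The valuation $s$ is fixed and unknown to the designer. In round $t$ she commits to a segmentation $\sigma_t$. A new buyer arrives, a segment $p^t\sim\sigma_t$ is realized, and the seller posts $\pi(p^t;s)$. The designer observes the buyer's valuation, the segment and the price, whether or not a sale occurs. A \emph{policy} $A$ chooses $\sigma_t$ as a measurable, possibly random, function of the history. Its regret and the minimax regret are
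\[
R_T(A,s)=\E\sum_{t=1}^Tr(\sigma_t,s),\qquad R_T=\inf_A\sup_{s\in[0,1]}R_T(A,s).
\]
In this notation, Theorem 1 of \citet{abmt} says that $R_1\le U^*(0)/e$.

Let $s^*=\inf\{s\ge0:m(s)>1\}$. The profit from the price $b_1$ tends to zero as $s\uparrow b_1$, so $s^*<b_1$.

\begin{definition}
For $i<n$ and $s\le b_1$, let $\kappa_i(s)=(b_{i+1}-b_i)(b_i-s)/(b_{i+1}-s)$. The cost of a test at $s$ is
\[
\kappa(s)=\begin{cases}\min\{\kappa_i(s):\ i\le m(s),\ i<n\}, & s^*<s\le b_1,\\ 0,&\text{otherwise.}\end{cases}
\]
We set $\kappa^*=\lim_{s\downarrow s^*}\kappa(s)>0$.
\end{definition}

To interpret $\kappa_i(s)$, take the segment on $\{b_i,b_{i+1}\}$ in which the seller is indifferent between the two prices. Then $\kappa_i(s)$ is the surplus lost if he picks the higher one. Note that $\kappa(b_1)=0$.

We have $-1\le\kappa_i'\le-g^2$. Thus $\kappa$ is decreasing and 1-Lipschitz on every subinterval of $(s^*,b_1]$ on which $m$ is constant. Since $m$ is nondecreasing, we also have
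\begin{equation}\label{eq:slope}
\kappa(s)\le\kappa^*-g^2(s-s^*)\qquad\text{for }s^*<s\le b_1 .
\end{equation}

\begin{theorem}\label{thm:main}
For every $B$ and $\mu$ as in Section \ref{sec:prelim}, as $T\to\infty$,
\[
R_T=\kappa^*\log\frac{\log T}{\log\log\log T}+O(1),
\]
where the bound on the last term depends only on $B$ and $\mu$.
\end{theorem}

\begin{example}\label{ex:kappa}
Let $\mu$ be uniform on $\{1/n,2/n,\dots,1\}$. Then $s^*=0$ and $\kappa_i(0)=\frac1n\cdot\frac{i}{i+1}$, so
\[
\kappa^*=\frac1{2n},\qquad\text{while}\qquad U^*(0)=\frac{n+1}{2n}-\max_i\frac{i(n+1-i)}{n^2}\ge\frac{n^2-1}{4n^2}.
\]
In the other direction, let $B=\{1/2,1\}$ and $\mu_1\le1/2$. Then $\kappa^*=1/4$, while $U^*(0)=\mu_1/2$.
\end{example}

This section proves the upper bound, in a stronger form. The lower bound is proved in Section \ref{sec:tight}.

\begin{theorem}\label{thm:upper}
There is a policy $A^*$, independent of $T$, such that for all $s\in[0,1]$ and $T\ge2$,
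\[
R_T(A^*,s)\le\kappa(s)\log\log T+C_0,\qquad C_0=\frac{n+7}{\mm}+7 .
\]
The same policy attains the upper bound in Theorem \ref{thm:main}.
\end{theorem}

The policy inserts a test segment, which we call a \emph{probe}, into a safe segmentation. Given a segment $p$, a rate $0<\rho\le\mm$ and a valuation $\hi$, define $\sigma[p,\rho,\hi]$ as follows. With probability $\rho$ the segment is $p$. Otherwise it is drawn from a segmentation of the residual market $\nu=(\mu-\rho p)/(1-\rho)$ that is optimal for $\hi$.

Suppose the price in $p$ reveals whether $s\le\theta$. A \emph{query at $\theta$} repeats $\sigma[p,\rho,\hi]$ until the probe is drawn. It \emph{fails} if $s>\theta$. Its \emph{cost} is its expected total regret, $r(\sigma[p,\rho,\hi],s)/\rho$.

The simplest probe at $\theta\in[0,b_{n-1}]$ is the segment $q^\theta$ on $\{b_{n-1},b_n\}$ with $q^\theta_n=(b_{n-1}-\theta)/(b_n-\theta)$. Its price is $b_{n-1}$ if $s\le\theta$, and $b_n$ otherwise. When $s>b_1$, this probe can be made almost free by diluting it with the point mass $\delta_1$ on $b_1$.

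\begin{lemma}\label{lem:free}
\begin{enumerate}
\item[(a)] For every segment $p$ and $s\le\hi$, we have $r(\sigma[p,\rho,\hi],s)\le\hi-s+\rho W(p;\hi)$.
\item[(b)] Let $n\ge3$, $0<\epsilon\le1$ and $p=(1-\epsilon)\delta_1+\epsilon q^\theta$. For every $s>b_1$, we have $\pi(p;s)=\pi(q^\theta;s)$ and $W(p;s)\le\epsilon$.
\end{enumerate}
\end{lemma}

When $s<b_1$, every buyer has gains from trade and dilution is no longer free. The next lemma gives probes that cost $\kappa_i(s)$ when they fail and little otherwise.

\begin{lemma}\label{lem:cheap}
Let $m(\cdot)$ equal a constant $m$ on $(\alpha,\beta]\subseteq(s^*,b_1]$. Let $\alpha\le\lo<\theta<\hi\le\beta$, and let $i\le m$ with $i<n$. Put $\rho=\mm$ if $i=1$, and $\rho=\mm(\hi-\alpha)$ otherwise. There is a query at $\theta$, valid for all $s\in(\lo,\hi]$, whose cost at such $s$ is at most
\[
\kappa_i(s)\one\{s>\theta\}+\frac{\hi-\lo}{\rho}.
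\]
\end{lemma}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:upper}.}]
The sequence of queries below is determined by $s$. Regrets are nonnegative, so we may charge the full cost of every query that can start by round $T$.

The policy begins with queries at $0$, at $b_1$, and at the jump points of $m$ in $(0,b_1)$. It uses the probes $q^\theta$, with $\rho=\mm$ and $\hi=1$. There are at most $n+1$ such points, so this costs at most $(n+1)/\mm$. If $s=0$, the policy then plays optimally for $0$. If $0<s\le s^*$, it reveals no information, which has zero regret. Two cases remain.

\textbf{First case: $s>b_1$.} If $s\ge b_{n-1}$, every segmentation has zero regret. We may thus assume that $n\ge3$ and $s\in(b_1,b_{n-1}]$. The policy bisects this interval forever. When the current interval is $(\lo,\hi]$, of length $\Delta$, it queries the midpoint with the probe of Lemma \ref{lem:free}(b), taking $\epsilon=\Delta$ and $\rho=\mm$. By Lemma \ref{lem:free}, the query costs at most $2\Delta/\mm$. These costs sum to at most $4/\mm$.

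\textbf{Second case: $s^*<s\le b_1$.} The initial queries place $s$ in one of finitely many cells $(\alpha,\beta]$, on each of which $m$ is constant. Let $w=\beta-\alpha$. All further queries come from Lemma \ref{lem:cheap}.

An \emph{$(N,i)$-sweep} of an interval $(\lo,\hi]$ of length $\Delta$ uses index $i$ to query
\[
\hi-\Delta/N,\quad \hi-2\Delta/N,\quad\dots,\quad\lo+\Delta/N
\]
in this order, and stops at the first failure. It places $s$ in an interval of length $\Delta/N$, at a cost of at most $\kappa_i(s)+N\Delta/\rho$. The policy has three stages.
\begin{enumerate}
\item For $j=1,2,\dots$, query the midpoint of $(\alpha,\alpha+w2^{1-j}]$ with $i=1$, until a query fails. From now on $j$ denotes the step at which this happens, and $d=w2^{-j}$. Then $s\in(\alpha+d,\alpha+2d]$. This stage costs at most $1+2/\mm$.
\item Perform one $(2^{j+1},1)$-sweep. This costs at most $1+2/\mm$.
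\item For $k=0,1,\dots$, let $N_k=2^{2^kj+1}$, and let $(\lo,\hi]$ be the current interval. Play optimally for $\hi$ during $N_k$ rounds. Then perform an $(N_k,i)$-sweep, where $i$ attains the minimum in $\kappa(\hi)$.
\end{enumerate}
By induction, phase $k$ of the third stage starts with an interval of length $\Delta_k=d\,2^{-2^kj-k-1}$, so that $N_k\Delta_k=d2^{-k}$. Its first $N_k$ rounds cost at most $2^{-k}$. In its sweep, $\rho\ge\mm d$ and $\kappa_i(s)\le\kappa(\hi)+\Delta_k\le\kappa(s)+2^{-k}$. The sweep therefore costs at most $\kappa(s)+2^{-k}+2^{-k}/\mm$.

This sweep can start by round $T$ only if $N_k<T$, which holds for at most $1+\log^+\big((\log T)/j\big)$ values of $k$. Adding all the costs gives
\begin{equation}\label{eq:fine}
R_T(A^*,s)\le\kappa(s)\log^+\frac{\log T}{j}+C_0 .
\end{equation}
This proves the first claim.

For the second claim, only the second case matters. Let $L=\log\log T$ be large. Since $s-s^*>w2^{-j}$, Equation \eqref{eq:slope} gives $\kappa(s)\le\kappa^*-c2^{-j}$, where $c>0$ depends only on $B$ and $\mu$. If $j<\frac12\log L$, the first term in \eqref{eq:fine} is at most $\kappa^*L-c\sqrt L$. Otherwise it is at most $\kappa^*(L-\log\log L+1)$. Both are at most $\kappa^*(L-\log\log L)+O(1)$, which is the bound in Theorem \ref{thm:main}.
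\end{proof}

\section{Tightness for Every Prior}\label{sec:tight}

We now allow arbitrary policies, whose segments may test several thresholds at once. A lower bound cannot hold at each single $s$, since a policy may happen to guess $s$ correctly. It does hold on average over every interval.

\begin{theorem}\label{thm:lower}
For every sequence of policies $A_T$ and every interval $I\subseteq[0,1]$,
\[
\liminf_{T\to\infty}\frac{1}{\log\log T}\int_IR_T(A_T,s)\,ds\ \ge\ \int_I\kappa(s)\,ds .
\]
\end{theorem}

The proof uses two lemmas. The first says that remaining uncertain is costly, and that so is obtaining information.

\begin{lemma}\label{lem:info}
Let $s^*<s<s'<b_1$ with $m(s)=m(s')=m$, and let $p$ be any segment.
\begin{enumerate}
\item[(a)] $\ell(p;s)+\ell(p;s')\ge p_1(b_1-s')(s'-s)$.
\item[(b)] If $\pi(p;s)\le b_m$ and $\pi(p;s')>\pi(p;s)$, then $\ell(p;s')\ge\kappa(s)-(s'-s)$.
\item[(c)] If $x\in\{s,s'\}$ and $\pi(p;x)>b_m$, then $\ell(p;x)\ge g(b_1-x)$.
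\end{enumerate}
\end{lemma}

The second lemma concerns an abstract \emph{search process} on an interval $I\subseteq[0,1]$ of positive length. Such a process consists of a uniform point $s\in I$, a filtration $(\F_t)$, and $\F_t$-measurable intervals $J_t$ with $J_1=I$. Given $\F_t$, the point $s$ is uniform on $J_t$. In round $t$, a partition of $J_t$ into at most $n$ intervals is drawn, independently of $s$ given $\F_t$, and $J_{t+1}$ is the part that contains $s$. We denote by $f_t$ the fraction of $J_t$ that lies outside the leftmost part.

\begin{lemma}\label{lem:search}
Let $K,c\in(0,1]$. Suppose that a search process has nonnegative losses $\ell_t$ with
\[
\text{(i)}\quad \E[\ell_t\mid\F_t]\ge\E\big[\min\{Kf_t,c\}\mid\F_t\big],
\qquad\qquad
\text{(ii)}\quad \E[\ell_t\mid\F_t]\ge c|J_t| .
\]
Then there is a constant $C$, depending only on $n$ and $c$, such that for all $T\ge2$,
\[
\E\sum_{t=1}^T\ell_t\ \ge\ K\log\frac{\log T}{\log(2/|I|)}-C .
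\]
\end{lemma}

\begin{proof}[\textbf{Proof of Theorems \ref{thm:main} and \ref{thm:lower}.}]
Fix $h>0$ and an interval $I\subseteq(s^*,b_1-h]$ of positive length on which $m(\cdot)$ equals a constant $m$. Let $0<K\le\inf_I\kappa-|I|$ and $c=h\min\{g,\mu_1/4\}$. Fix a policy $A$ and draw $s$ uniformly from $I$.

Generate all other randomness from seeds that are independent of $s$, one for each round. Let $\F_t$ record the seeds and prices of the rounds before $t$. Prices are monotone in $s$. Hence the valuations consistent with $\F_t$ form an interval $J_t$, on which $s$ is conditionally uniform, and the level sets of $\pi(p^t;\cdot)$ split $J_t$ into at most $n$ intervals. This is a search process. Let $\ell_t=\ell(p^t;s)$.

To verify (i), condition on $p^t$ as well. If the price on the leftmost part is at most $b_m$, Lemma \ref{lem:info}(b) gives $\ell_t\ge K$ on all other parts. Otherwise the price exceeds $b_m$ throughout $J_t$, and Lemma \ref{lem:info}(c) gives $\ell_t\ge c$ throughout $J_t$.

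To verify (ii), pair each $s$ in the left half of $J_t$ with $s'=s+|J_t|/2$. By Lemma \ref{lem:info}(a), the average of $\ell(p^t;\cdot)$ over $J_t$ is at least $p^t_1h|J_t|/4$. Now use $\E[p^t_1\mid\F_t]=\mu_1$.

Lemma \ref{lem:search} and Equation \eqref{eq:avg} give
\begin{equation}\label{eq:local}
\frac1{|I|}\int_IR_T(A,s)\,ds\ \ge\ K\log\frac{\log T}{\log(2/|I|)}-C,
\end{equation}
where $C$ depends only on $B$, $\mu$ and $h$.

For Theorem \ref{thm:main}, take $h=(b_1-s^*)/2$, $\eta=1/\log\log T$ and $I=(s^*,s^*+\eta]$. For large $T$, Equation \eqref{eq:local} applies with $K=\kappa^*-2\eta$. Therefore
\[
R_T\ge(\kappa^*-2\eta)\log\frac{\log T}{1+\log\log\log T}-C\ge\kappa^*\log\frac{\log T}{\log\log\log T}-O(1).
\]
Together with Theorem \ref{thm:upper}, this proves Theorem \ref{thm:main}.

For Theorem \ref{thm:lower}, intersect the given interval with $(s^*,b_1-h]$. Cut the result into finitely many intervals of length at most $\eta$ on which $m$ is constant. For small $\eta$, Equation \eqref{eq:local} applies to each of them, with $K$ equal to the supremum of $\kappa$ on it minus $2\eta$. Sum the resulting bounds on the integrals. Then let $T\to\infty$, $\eta\to0$ and $h\to0$, in this order.
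\end{proof}

\subsection{The Regret of BBM Segmentations}

A segment is \emph{equal revenue} for $s_D$ if all prices in its support give the same profit to a seller with valuation $s_D$. \citet{bbm} show that some segmentation that is optimal for $s_D$ consists of such segments. In each round, an \emph{equal revenue BBM policy} draws a guess $s_D$ from a distribution that may depend on the history, and uses a segmentation of this kind for the guess.\footnote{Some restriction on the implementation is needed. Every segmentation is optimal for a guess $s_D\ge b_{n-1}$, so without one, every policy would qualify.} The next result applies wherever the monopolistic price is inefficient.

\begin{theorem}\label{thm:bbm}
Let $A_T$ be equal revenue BBM policies, and let $I$ be an interval on which $D(\mu;s)>0$. Then
\[
\liminf_{T\to\infty}\frac1{\log\log T}\int_IR_T(A_T,s)\,ds\ \ge\ \int_IU^*(s)\,ds .
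\]
In particular, $\sup_sR_T(A_T,s)\ge(U^*(0)-o(1))\log\log T$.
\end{theorem}

\begin{proof}
First suppose that $I$ is closed and disjoint from $B$, and let $K=\min_IU^*$. Then $K>0$, because $U^*\ge D(\mu;\cdot)$. By \eqref{eq:bbm}, the slope of $U^*$ is minus the prior mass strictly between $s$ and $b_{m(s)}$. On $I$ it is therefore at most $-\mm$.

If an equal revenue segment has more than one valuation in its support, then all of them exceed $s_D$. Within the support, the seller chooses the lowest price if $s\le s_D$ and the highest if $s>s_D$ \citep[Lemma 4]{abmt}. If the whole support lies below $s$, he posts the first price above it. Consequently, for $s\in I$, the price is determined by the segment and the indicator $\one\{s>s_D\}$. The regret given the guess is
\[
r_{s_D}(s)=U^*(s)-U^*(s_D)\one\{s\le s_D\}.
\]

Let $\F_t$ record the earlier seeds and indicators. Splitting $J_t$ at the guess of round $t$ defines a search process, and we take $\ell_t=r_{s_D}(s)$. Condition (i) holds because $r_{s_D}(s)\ge K$ for $s>s_D$. For $s<s'$ in $I$, the two cases $s_D<s'$ and $s_D\ge s'$ give
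\begin{equation}\label{eq:pair}
r_{s_D}(s)+r_{s_D}(s')\ge\min\{K,\mm(s'-s)\}.
\end{equation}
Pairing points as before proves (ii) with $c=K\mm/4$. By Lemma \ref{lem:search}, the average regret over $I$ is at least $K\log\log T-O(1)$.

For a general $I$, cover all but an arbitrarily small part of it by finitely many short disjoint intervals of this kind, and use the continuity of $U^*$. For the last claim, note that $D(\mu;\cdot)>0$ on $(s^*,b_1)$ and that $U^*(s^*)=U^*(0)$.
\end{proof}

\begin{example}
For the uniform prior of Example \ref{ex:kappa}, equal revenue BBM policies are asymptotically worse than $A^*$ by a factor of at least $(n^2-1)/(2n)$. Consider the case studied by \citet{abmt}, the uniform prior on $\{1,2,3\}$, in its original units. The optimal coefficient of $\log\log T$ is $1/2$, while these policies have a coefficient of at least $2/3$. On average over $s\in(1,2)$ their regret is unbounded, while that of $A^*$ is bounded.
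\end{example}

\section{Extensions}\label{sec:ext}

\subsection{The Case of Continuous Buyer Valuation}

The coefficient $\kappa^*$ is smaller than the gap $b_2-b_1$, which suggests that learning is cheap when valuations are dense. We show that with a density it adds nothing to the minimax regret.

In this subsection, segments are Borel distributions on $[0,1]$ and the seller may post any nonnegative price. He posts the lowest optimal price when his maximal profit is positive. Otherwise there is no sale, and we let the designer learn nothing. Equation \eqref{eq:bbm} remains valid, by the version of the theorem of \citet{bbm} for a continuum of values. As before, $U(p;\cdot)$ is nonincreasing and $U^*$ is 1-Lipschitz.

\begin{theorem}\label{thm:cont}
Suppose that $\mu$ has a density on $[0,1]$ with finitely many discontinuities. For every $\epsilon>0$ there is a policy $A$ with $R_T(A,s)\le R_1+\epsilon$ for all $s$ and $T$. Consequently, for every $T$,
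\[
R_T=R_1\le U^*(0)/e .
\]
\end{theorem}

The idea is to smooth the segments, so that the seller's first-order condition reveals his valuation. Let $\bar b$ be the top of the support of $\mu$. Call a segment \emph{revealing} if its price determines $s$ for all $s<\bar b$.

\begin{lemma}\label{lem:smooth}
Let $\mu$ be as in Theorem \ref{thm:cont}, and let $h=1/M$ for an integer $M\ge2$. For every segmentation $\sigma$ there is a segmentation $\tilde\sigma$ that draws a revealing segment with probability at least $1-h$, and satisfies
\[
U(\tilde\sigma,s)\ge U(\sigma,s+\sqrt h)-10\sqrt h\qquad\text{for all }s\ge0 .
\]
\end{lemma}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:cont}.}]
Choose $\sigma$ with $\sup_sr(\sigma,s)\le R_1+h$. Since $U^*$ is 1-Lipschitz, Lemma \ref{lem:smooth} gives $r(\tilde\sigma,s)\le R_1+12\sqrt h$ for all $s$. There is no regret when $s\ge\bar b$, so assume that $s<\bar b$.

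Repeat $\tilde\sigma$ until a revealing segment is drawn. In each later round $t$, round $s$ up to a multiple of $h2^{-t}$ and play optimally for the rounded value. The total expected regret is at most $(R_1+12\sqrt h)/(1-h)+h$, which tends to $R_1$ as $h\to0$. Conversely, $R_T\ge R_1$ because regrets are nonnegative.

The bound $R_1\le U^*(0)/e$ follows from the argument of \citet{abmt}, which does not need a finite support. Draw $Y$ with density $1/y$ on $[U^*(0)/e,U^*(0)]$, and play optimally for the largest $s_D$ with $U^*(s_D)=Y$. The buyer surplus at $s$ is at least $\E[Y\one\{Y\le U^*(s)\}]\ge U^*(s)-U^*(0)/e$. Rounding $s_D$ up to a fine grid avoids any measurable selection, at an arbitrarily small cost.
\end{proof}

\subsection{The Case of Market Shocks}

\citet{abmt} also interpret $s$ as an aggregate shock to the buyers' valuations, in which case it may change over time. We return to the finite model and let the sequence $s_1,\dots,s_T$ be fixed in advance, with at most $S$ changes, where $1\le S\le T$. The regret is $\E\sum_tr(\sigma_t,s_t)$. Even one shock widens the separation between the two sides of $b_1$ to a constant versus $\sqrt T$.

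\begin{proposition}\label{prop:shock}
The following hold, with implied constants that depend only on $B$ and $\mu$.
\begin{enumerate}
\item[(a)] A policy that is independent of $S$ and $T$ has regret at most $18(S+1)/\mm$ on every such sequence in $(b_1,1]$.
\item[(b)] Over such sequences in $[0,1]$, the minimax regret is $\Theta(\sqrt{ST})$.
\item[(c)] If $D(\mu;s)>0$ for some $s>b_1$, then every equal revenue BBM policy has regret $\Omega(\sqrt{ST})$ on some such sequence in $(b_1,1]$.
\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{Upper bounds.} In (a) we may assume that $n\ge3$. Start with the interval $(b_1,b_{n-1}]$. In each step, query both endpoints and the midpoint of the current interval. Use diluted probes with $\rho=\mm$ and with $\epsilon$ equal to the length $\Delta$ of the interval. If an answer at an endpoint contradicts the interval, return to the initial interval. Otherwise keep the half indicated by the midpoint.

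Consider a maximal stretch of rounds with a constant valuation $s\le b_{n-1}$; other stretches have no regret. By its sixth probe, a whole step has taken place inside the stretch. From then on the interval contains $s$, and each round has regret at most $2\Delta$ by Lemma \ref{lem:free}. After $6+3k$ probes, $\Delta\le2^{-k}$. The expected regret of the stretch is thus at most $6/\rho+\sum_{k\ge0}6\cdot2^{-k}/\rho=18/\rho$. This proves (a).

For (b), start with $[0,b_{n-1}]$, ignore the answer at the endpoint $0$, and use the undiluted probes $q^\theta$ with $\rho=\mm\sqrt{S/T}$. A round whose interval contains the valuation now has regret at most $\Delta+\rho$. The total is at most $\rho T+18(S+1)/\rho=O(\sqrt{ST})$.

\textbf{Lower bounds.} There are $s<s'$ and $c>0$ such that every permitted segmentation satisfies
\[
r(\sigma,s)+r(\sigma,s')\ge c,\qquad r(\sigma,s')\ge c\Pr_{p\sim\sigma}\big[\pi(p;s)\ne\pi(p;s')\big].
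\]
For (b), apply Lemma \ref{lem:info} to two close points just above $s^*$. For (c), take two points in a closed interval above $b_1$ that avoids $B$ and on which $D(\mu;\cdot)>0$. The first inequality is then \eqref{eq:pair}. The second holds because the prices differ only if $s\le s_D<s'$.

We now use a block argument that is standard for switching bandits \citep{gm}. Take an epoch of $H$ rounds and let $M=\lfloor\sqrt H\rfloor$. Suppose that the constant valuation $s'$ causes regret below $cM/4$ in this epoch. Then some block of $M$ consecutive rounds has expected regret below $c/4$. With probability at least $3/4$, no segment in that block distinguishes $s$ from $s'$.

Switch to $s$ from the start of that block, keeping the same random seeds. On the above event the policy uses the same segmentations throughout the block. Its expected regret there is at least $\frac34cM-\frac c4\ge\frac12cM$.

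Thus at most one change forces regret $cM/4$ in an epoch, whatever the earlier valuations were. Fix the sequence successively on $\lceil S/2\rceil$ epochs of length $H=\lfloor T/\lceil S/2\rceil\rfloor$, and keep it constant afterwards. This uses at most $S$ changes and forces regret $\Omega(\sqrt{ST})$.
\end{proof}

\section{Discussion}\label{sec:disc}

The one-round guarantee of \citet{abmt} is proportional to the surplus at stake. Over many rounds, the regret is governed by the cheapest test that fits inside an almost optimal segmentation. An equal revenue BBM segmentation puts the whole buyer surplus at risk whenever it tests a guess. An optimal policy risks only the exclusion of one buyer type, and risks almost nothing if some type has no gains from trade.

Our results require a myopic seller who optimizes exactly, and a designer who sees the price even when no sale occurs. Diluted probes rely on both assumptions, since they leave the seller very little at stake. The additive constant in Theorem \ref{thm:upper} grows with $n/\mm$ and dominates at moderate horizons, so the comparison with Theorem \ref{thm:bbm} is asymptotic.

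\paragraph{Future directions}
A bound that is uniform in the fineness of the grid of valuations would connect Theorems \ref{thm:main} and \ref{thm:cont}. We also do not know the cost of a test when the designer observes only whether a sale occurred, or when the seller anticipates the effect of his prices on later segmentations.

\appendix
\section{Omitted Proofs}

\subsection{Proof of Lemma \ref{lem:free}}

\begin{proof}
(a) We have $(1-\rho)\nu\le\mu$ coordinatewise, and prices below $\hi$ give no positive profit at $\hi$. Hence $(1-\rho)\Pi(\nu;\hi)\le\Pi(\mu;\hi)$. Buyer surplus is nonincreasing in the seller's valuation, so
\[
U(\sigma[p,\rho,\hi],s)\ge(1-\rho)U^*_\nu(\hi)\ge W(\mu;\hi)-\rho W(p;\hi)-\Pi(\mu;\hi)=U^*(\hi)-\rho W(p;\hi).
\]
It remains to use $U^*(s)-U^*(\hi)\le\hi-s$.

(b) The price $b_1$ gives a negative profit in both $p$ and $q^\theta$, so it is not chosen. For $j\ge2$ we have $\Pi_j(p;s)=\epsilon\Pi_j(q^\theta;s)$. Finally, $W(p;s)=\epsilon W(q^\theta;s)\le\epsilon$.
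\end{proof}

\subsection{Proof of Lemma \ref{lem:cheap}}

\begin{proof}
Let $\Delta=\hi-\lo$. We use $\sigma[p,\rho,\hi]$, where the probe $p$ is defined by its tails:
\[
P_j(p)=1\quad(j\le i),\qquad P_j(p)=\frac{b_i-\theta}{b_{i+1}-\theta}\cdot\frac{b_{i+1}-\hi}{b_j-\hi}\quad(j>i).
\]
Thus $p_i=(b_{i+1}-b_i)/(b_{i+1}-\theta)$. Prices below $b_i$ are strictly worse than $b_i$. All prices above $b_i$ give the same profit at $\hi$, so $b_{i+1}$ is a best one among them at every $s\le\hi$. Moreover, $\Pi_i(p;s)-\Pi_{i+1}(p;s)=p_i(\theta-s)$. The price is therefore $b_i$ for $s\le\theta$, and $b_{i+1}$ for $\theta<s\le\hi$.

We first bound the loss of the probe at $s\in(\lo,\hi]$. Its deadweight loss is zero if $s\le\theta$, and is $p_i(b_i-s)\le\kappa_i(s)$ otherwise. The function $\Pi(p;\cdot)-\Pi_m(p;\cdot)$ is 1-Lipschitz. It vanishes at $\hi$ if $m>i$, and at $\theta$ if $m=i$. By \eqref{eq:loss},
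\begin{equation}\label{eq:probe}
\ell(p;s)\le\kappa_i(s)\one\{s>\theta\}+\Delta .
\end{equation}

Next, we claim that $b_m$ is an optimal price at $\hi$ in the residual market $\nu$. This means that for every $j$,
\[
\Pi_m(\mu;\hi)-\Pi_j(\mu;\hi)\ \ge\ \rho\big[\Pi_m(p;\hi)-\Pi_j(p;\hi)\big].
\]
The case $j=m$ is trivial. For $j>i$, the left side is nonnegative and the right side is nonpositive, because $b_j$ is optimal in $p$ at $\hi$. This leaves $j\le i$ with $j<m$. The function $\Pi_m(\mu;\cdot)-\Pi_j(\mu;\cdot)$ is nonnegative at $\alpha$ by continuity, and its slope is at least $\mm$. So the left side is at least $\mm(\hi-\alpha)$. The bracket on the right is at most $1$, and if $i=1$ it is at most $p_1(\hi-\theta)\le\hi-\alpha$. The choice of $\rho$ proves the claim.

Let $\Lambda(q;x)=W(q;x)-\Pi_m(q;x)$, which is linear in $q$ and 1-Lipschitz in $x$. We have $U^*(s)=\Lambda(\mu;s)=\rho\Lambda(p;s)+(1-\rho)\Lambda(\nu;s)$. By the claim, the buyer surplus at $s$ in the residual market is at least $U^*_\nu(\hi)=\Lambda(\nu;\hi)\ge\Lambda(\nu;s)-\Delta$. Hence
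\[
r(\sigma[p,\rho,\hi],s)\le\rho\,\ell(p;s)+(1-\rho)\Delta .
\]
Substitute \eqref{eq:probe} and divide by $\rho$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:info}}

\begin{proof}
Write $P_i=P_i(p)$, and note that $m\ge2$.

(a) If $\pi(p;s')>b_1$, then $\ell(p;s')\ge D(p;s')\ge p_1(b_1-s')$. Otherwise $\Pi_1(p;s')\ge\Pi_m(p;s')$, and so
\[
\ell(p;s)\ge\Pi_1(p;s)-\Pi_m(p;s)\ge(1-P_m)(s'-s)\ge p_1(s'-s).
\]
Both $b_1-s'$ and $s'-s$ are at most 1, which gives the claim.

(b) Let $\pi(p;s)=b_i$ and $\pi(p;s')=b_j$, so that $i\le m$ and $i<j\le n$. Since $b_i$ is optimal at $s$, we have $(b_i-s)P_i\ge(b_j-s)P_j\ge(b_{i+1}-s)P_j$. Rearranging gives $(P_i-P_j)(b_i-s)\ge P_i\kappa_i(s)$. We also have $b_1-s\ge\kappa_1(s)$. Therefore
\begin{align*}
\ell(p;s')\ge D(p;s')&\ge(1-P_i)(b_1-s)+(P_i-P_j)(b_i-s)-(s'-s)\\
&\ge(1-P_i)\kappa_1(s)+P_i\kappa_i(s)-(s'-s)\ \ge\ \kappa(s)-(s'-s).
\end{align*}

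(c) We have $W(p;x)-\Pi_m(p;x)\ge\sum_{k>m}p_k(b_k-b_m)$ and $U(p;x)\le\sum_{k>m}p_k(b_k-b_{m+1})$. Hence $\ell(p;x)\ge gP_{m+1}$. The seller sells with probability at most $P_{m+1}$ and at a margin of at most 1. Thus $P_{m+1}\ge\Pi(p;x)\ge\Pi_1(p;x)=b_1-x$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:search}}

\begin{proof}
Choose $a\ge1$, depending only on $n$ and $c$, so large that
\[
ne^{2-a}\le c\qquad\text{and}\qquad 2\lambda\ln n\le(1-\lambda)c\quad\text{for all }0<\lambda\le\frac1{2a\ln2}.
\]
Let $x_t=a+\ln(1/|J_t|)$. Our potential is $\log x_t$, which is nonnegative.

Fix a round, and condition on $\F_t$ and on the partition. Write $x=x_t$, $f=f_t$ and $\lambda=1/(2x\ln2)\in(0,1)$. Let $y_0,y_1,\dots$ be the relative lengths of the parts, from left to right, so that $f=1-y_0=\sum_{j\ge1}y_j$. Parts of length zero contribute zero to the sums below. The expected increase of the potential is
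\[
G=\sum_{j\ge0}y_j\log\Big(1+\frac{\ln(1/y_j)}{x}\Big).
\]
The tangents of the concave function $\log(1+z)$ at $z=0$ and $z=1$ give
\[
\log(1+z)\le\frac z{\ln2},\qquad\qquad\log(1+z)\le1+\frac{z-1}{2\ln2}.
\]
Applying the first tangent to every term, we get
\[
G\le2\lambda\sum_{j\ge0}y_j\ln(1/y_j)\le2\lambda\ln n\le(1-\lambda)c .
\]
Alternatively, apply the first tangent to $j=0$, where $y_0\ln(1/y_0)\le f$, and the second to $j\ge1$. Using $y\ln(z/y)\le z/e$ and $e^{-x}=e^{-a}|J_t|$, we get
\begin{align*}
G&\le2\lambda f+\sum_{j\ge1}y_j\Big(1+\lambda\ln\frac{e^{-x}}{y_j}\Big)
=(1-\lambda)f+\lambda\sum_{j\ge1}y_j\ln\frac{e^{3-x}}{y_j}\\
&\le(1-\lambda)f+\lambda ne^{2-x}\ \le\ (1-\lambda)f+\lambda c|J_t| .
\end{align*}
Since $K\le1$, the two bounds imply
\[
KG\le(1-\lambda)\min\{Kf,c\}+\lambda c|J_t| .
\]
The weight $\lambda$ is $\F_t$-measurable. Conditions (i) and (ii) therefore give $K\,\E[\log x_{t+1}-\log x_t\mid\F_t]\le\E[\ell_t\mid\F_t]$. Let $Q=\E\sum_{t\le T}\ell_t$. Summing over $t$ and using $x_1\le a\log(2/|I|)$, we obtain
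\begin{equation}\label{eq:telescope}
Q\ge K\big(\E\log x_{T+1}-\log\log(2/|I|)-\log a\big).
\end{equation}

It remains to bound the final potential. If $Q>\sqrt T$, the lemma holds because $\sqrt T\ge\log\log T$. Otherwise (ii) gives $cT\,\E|J_{T+1}|\le\sqrt T$. By Markov's inequality, $|J_{T+1}|\le T^{-1/4}$ with probability at least $1-T^{-1/4}/c$. On this event $x_{T+1}\ge\frac18\log T$. Hence
\[
\E\log x_{T+1}\ge\log\log T-3-\frac{\log\log T}{c\,T^{1/4}} .
\]
The last term is bounded by a constant that depends only on $c$. Substituting in \eqref{eq:telescope} completes the proof.
\end{proof}

\subsection{Proof of Lemma \ref{lem:smooth}}

\begin{proof}
Let $\phi$ be the density of $\mu$, extended by zero to $\mathbb R$. Partition $[0,1]$ into intervals $I_1,\dots,I_M$ of length $h$. Let $Z$ be the finite set consisting of their endpoints and the discontinuities of $\phi$. The functions $\phi_k(v)=\min\{\phi(v),k\operatorname{dist}(v,Z)\}$ are continuous, vanish on $Z$, and increase to $\phi$ off $Z$. Fix $k$ such that $\int_{I_j}\phi_k\ge(1-h)\mu(I_j)$ for all $j$.

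For each $j$ with $\mu(I_j)>0$, let $\psi_j$ be the distribution with density proportional to $\phi_k\one_{I_j}$. The other intervals have zero mass under $\sigma$-almost every segment, and we omit them. For a segment $p$, define
\[
\tilde p=\sum_j\big[(1-h)p(I_j)+h\mu(I_j)\big]\psi_j .
\]
The mean of $\tilde p$ under $p\sim\sigma$ is $\tilde\mu=\sum_j\mu(I_j)\psi_j$, and $(1-h)\tilde\mu\le\mu$. Let $\tilde\sigma$ draw $\tilde p$ with probability $1-h$, and the segment $(\mu-(1-h)\tilde\mu)/h$ otherwise. This is a segmentation of $\mu$.

Each $\tilde p$ has the same support as $\mu$, and has a density $\tilde\phi$ that is continuous on $\mathbb R$. For $s<\bar b$ the maximal profit is positive, and the posted price $v$ satisfies the first-order condition $(v-s)\tilde\phi(v)=\tilde p([v,1])>0$. Thus $s=v-\tilde p([v,1])/\tilde\phi(v)$, and $\tilde p$ is revealing.

We now compare buyer surpluses. Valuations drawn from $p$ and $\tilde p$ can be coupled so that they differ by at most $h$ with probability at least $1-h$. When passing from either segment to the other, lowering a price by $h$ therefore loses at most $h$ in sale probability. Let $V_p(q)$ be the total valuation of the top mass $q$ of $p$. It is the maximum of $\E[b\chi]$ over random variables $\chi\in[0,1]$ with mean $q$, where $b\sim p$, and it is 1-Lipschitz in $q$. The coupling gives
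\[
|\Pi(p;x)-\Pi(\tilde p;x)|\le2h\quad\text{for all }x\ge0,\qquad |V_p(q)-V_{\tilde p}(q)|\le2h\quad\text{for all }q\in[0,1] .
\]

Let $s'=s+\sqrt h$. Let $q'$ be the sale probability in $p$ at $s'$, and let $\tilde q$ be the sale probability in $\tilde p$ at $s$. Each of the two sellers could copy the other's price, so
\[
\sqrt h\,\tilde q\ \ge\ \Pi(\tilde p;s)-\Pi(\tilde p;s')\ \ge\ \Pi(p;s)-\Pi(p;s')-4h\ \ge\ \sqrt h\,q'-4h .
\]
Hence $q=\min\{\tilde q,q'\}$ is at least $q'-4\sqrt h$. All buyers served at $s$ have valuations of at least $s$, and so
\begin{align*}
U(\tilde p;s)&=V_{\tilde p}(\tilde q)-s\tilde q-\Pi(\tilde p;s)\ \ge\ V_{\tilde p}(q)-sq-\Pi(\tilde p;s)\\
&\ge\big(V_p(q')-4\sqrt h-2h\big)-s'q'-\big(\Pi(p;s')+\sqrt h+2h\big)\ \ge\ U(p;s')-9\sqrt h .
\end{align*}
Average over $p\sim\sigma$. The remaining segment has probability $h$, so it lowers the bound by at most $h\le\sqrt h$.
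\end{proof}

\end{document}
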